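# Memorization under Finite-Rate Gating: Tight Trade-offs between Training and Routing Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khalesi and Deylam Salehi bound the risk of a Mixture-of-Experts (MoE) model by $D(R_g)+\delta_m+\sqrt{2I(S;W)/m}$, where $R_g=I(X;T)$ is the gating rate. This letter determines how small any learning algorithm can make that bound. Consider a large bank of $n$ experts with known conditional losses, and a price $\lambda$ per nat of gating rate. Bringing the gate within $\varepsilon$ nats of the rate-distortion optimum costs, in the worst case,
$$I(S;W)=\Theta\!\left(\frac{e^{2/\lambda}\ln^2 n}{m\,\varepsilon^3}\right).$$
The converse covers every algorithm and every gate architecture, and a polynomial-time algorithm matches it. Consequently, the bound certifies an excess of order $(\ln n/m)^{2/5}$ and no better, although $(\ln n/m)^{1/2}$ is achievable. We also find the order for smaller banks, and the exact constant for each fixed regular bank.

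## I. Introduction

An MoE model sends each input $X$ to an expert $T$ chosen by a gate. Risk bounds for such models have used Rademacher complexity [1] and local privacy of the gate [2]. Khalesi and Deylam Salehi [3] treat the gate as a channel of rate $R_g=I(X;T)$. If the expected training risk is within $\delta_m\ge0$ of the distortion-rate function $D(R_g)$ of the bank, the Xu–Raginsky inequality [4] gives their bound
$$\mathbb E[R(W)]\le \mathbb E[D(R_g)]+\delta_m+\sqrt{2I(S;W)/m}.\tag{1}$$
Their follow-up [5] studies frozen finite banks and finds the last term loose in experiments. Neither paper determines whether $\delta_m$ and $I(S;W)$ can be small together.

**Novelty and Contribution:** We find the least training information with which a gate can approach the rate-distortion curve, and hence the best value of (1). For a large bank, halving the redundancy of the gate multiplies the necessary $I(S;W)$ by about eight. The resulting exponent $2/5$ persists under the individual-sample bound [6], which [5] suggests as a remedy, and under conditional mutual information (CMI) [7].

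The closest lower bounds concern stochastic convex optimization. Livni [8] treats $I(S;W)$, Attias et al. [9] treat CMI, Voitovych et al. [10] treat traceability in $\ell_p$ geometries, and Yueksel [11] treats loss-difference CMI. Feldman, Kornowski and Lyu [12] prove memorization laws of the form dimension/$m$ for cluster identification. In those problems the objective is the mean of a fixed loss function. The gating rate is not such a mean, because it also depends on the data law through the law of $T$. We know of no earlier lower bound on $I(S;W)$ for rate-distortion learning.

Our converse builds on the beta-prior fingerprinting method of Steinke and Ullman [13]. Our algorithms adapt Gibbs posteriors, with a localized analysis as in [14], and private Frank–Wolfe [15]. The power $\varepsilon^{-3}$ is the one suggested by the privacy rate in [15]. A lower bound for private algorithms, however, does not constrain algorithms that merely have small $I(S;W)$.

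**Organization:** Section II gives the model and Section III the trade-off. Section IV deduces the best value of (1). Section V treats one-bit gating and exact constants, and Section VI concludes. All proofs are in the appendices.

## II. Learning a Finite-Rate Gate

**System Model:** A *system* consists of a frozen bank $h_1,\dots,h_n$, a loss $\ell\in[0,1]$ and a law $P_{Y|X}$. The learner knows the system, and therefore the conditional losses
$$\ell_t(x)=\mathbb E[\ell(h_t(X),Y)\mid X=x].$$
It does not know $P_X$. Giving the learner the $\ell_t$ only strengthens our lower bounds. Our upper bounds rely on it.

**Learning Setup and Risk:** A randomized algorithm maps a sample $S$ of $m$ i.i.d. pairs to parameters $W$. These specify an arbitrary channel $g$ from inputs to $[n]$. Write $R(W)$ and $R_S(W)$ for its population and empirical risks, and $R_g$ for $I(X;T)$ under the realized gate. The least risk among gates of rate at most $r$ is $D(r)$. Information is in nats. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences.

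**Rate-Regularized Objective:** Fix $\lambda\in(0,1]$ and put $\kappa=e^{1/\lambda}$. The objective of [3] and the *redundancy* of a gate are
$$\mathcal L(W)=R(W)+\lambda R_g,\qquad \rho(W)=\frac{\mathcal L(W)-\mathcal L^*}{\lambda},$$
where $\mathcal L^*=\min_r\{D(r)+\lambda r\}$. If a gate has the same risk as an optimal one, $\rho$ is the extra rate it spends. An algorithm is *$\varepsilon$-efficient* if $\mathbb E\rho(W)\le\varepsilon$ for every $P_X$.

We use the classical variational form of this objective [16]. Let $a_t(x)=e^{(1-\ell_t(x))/\lambda}\in[1,\kappa]$. For $\pi$ in the simplex $\Delta_n$, define
$$\Phi(\pi)=\mathbb E\ln\langle\pi,a(X)\rangle,\qquad g^\pi_t(x)=\frac{\pi_ta_t(x)}{\langle\pi,a(x)\rangle}.$$
Expanding the logarithms gives
$$R(g)+\lambda\,\mathbb E\,\mathrm{KL}(g(X)\|\pi)=1-\lambda\Phi(\pi)+\lambda\,\mathbb E\,\mathrm{KL}(g(X)\|g^\pi(X)).\tag{2}$$
The divergence on the left is at least $I(X;T)$, with equality when $\pi$ is the law $\pi^g$ of $T$. Hence, for any $\lambda>0$,
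$$\mathcal L(g)\ge1-\lambda\Phi(\pi^g),\qquad \mathcal L(g^\pi)\le1-\lambda\Phi(\pi).\tag{3}$$
In particular $\mathcal L^*=1-\lambda\Phi(\pi^*)$, where $\pi^*$ maximizes $\Phi$.

## III. Information-Theoretic Converse and Achievability

The trade-off is governed by the effective dimension
$$H=H(\varepsilon)=\frac{\kappa}{\varepsilon}\,\ln\!\Big(1+\frac{n\varepsilon}{\kappa}\Big).$$

**Theorem 1 (Converse).** *For every $n\ge C\kappa$ there is a system with $n$ experts and 0–1 loss such that the following holds for all $m$ and all $\varepsilon\le c$. Every $\varepsilon$-efficient algorithm satisfies, for some $P_X$,*
$$I(S;W)\ge c\,\min\Big\{H,\ \frac{H^2}{m\varepsilon}\Big\}.$$
*The same bound holds for its CMI. Also, for some $P_X$,*
$$\sum_{i=1}^m\sqrt{I(X_i;W)}\ge \frac{cH}{\sqrt{\kappa\varepsilon}}.$$

Appendix A contains the proof.

**Theorem 2 (Achievability).** *Take any system with $n\ge2$ experts. Let $\varepsilon\le1$ and $m\ge CH/(\lambda\varepsilon)$.*

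*(a) Some $\varepsilon$-efficient algorithm has $I(S;W)\le CH^2/(\lambda m\varepsilon)$ for every $P_X$.*

*(b) If also $\varepsilon\le\lambda$ and $n\ge(\kappa/\varepsilon)^2$, the bound improves to $CH^2/(m\varepsilon)$. It is attained with $O(mn\kappa/\varepsilon)$ arithmetic operations.*

Appendix B contains the proof.

**Remark 1 (Tightness).** For fixed $\lambda$, the two theorems match up to constants wherever both apply. Under the conditions of (b), $H\asymp\kappa\ln n/\varepsilon$. They then match up to absolute constants and give the law in the abstract. Outside that range a factor $1/\lambda$ separates them.

**Remark 2 (Communication interpretation).** A gate that ignores the rate can send each input to its best expert, with $I(S;W)=0$. All the memorization in Theorem 1 is therefore caused by economizing on $I(X;T)$. Penalizing the gating rate can enlarge the generalization term of (1).

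## IV. Limits of the Rate-Distortion-Generalization Bound

From now on, $\delta_m=(\mathbb E[R_S(W)]-\mathbb E[D(R_g)])_+$, the least value allowed in (1). Adding $\lambda\mathbb E[R_g]-\mathcal L^*$ to both sides of (1) gives
$$\lambda\,\mathbb E\rho(W)\le\mathcal B\triangleq\delta_m+\sqrt{2I(S;W)/m}+\mathbb E\big[D(R_g)+\lambda R_g-\mathcal L^*\big].$$
Thus $\mathcal B$ is the excess objective that (1) certifies. Its last term is nonnegative and vanishes when the gate operates at an optimal rate. Define
$$\mathcal B^*(m,n)=\sup_{\text{systems}}\ \inf_{\text{algorithms}}\ \sup_{P_X}\ \mathcal B$$
and
$$\varepsilon_*=\begin{cases}(n/m)^{2/3},& n\le m^{2/5},\\[1mm] \big(m^{-1}\ln(1+nm^{-2/5})\big)^{2/5},& n>m^{2/5}.\end{cases}$$

**Theorem 3 (Best value of the bound).** *Let the constants depend on $\lambda$. For $n\ge C$ and $m\ge C\ln n$,*
$$c\,\varepsilon_*\le\mathcal B^*(m,n)\le C\varepsilon_*.$$
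*In contrast, every system admits an algorithm with*
$$\sup_{P_X}\mathbb E\rho(W)\le C\min\big\{n/m,\ \sqrt{\ln n/m}\big\}.\tag{4}$$

Appendix C contains the proof. For $n\ge\sqrt m$, the theorem compares $(\ln n/m)^{2/5}$ with $(\ln n/m)^{1/2}$. The rates in (4) are the familiar ones from convex aggregation [17].

**Remark 3 (Refined information bounds).** The lower bound remains true if $\sqrt{2I(S;W)/m}$ is replaced by $\sqrt{2\,\mathrm{CMI}/m}$ as in [7], or by $m^{-1}\sum_i\sqrt{I(X_i,Y_i;W)/2}$ as in [6]. The same proof applies, using the last two claims of Theorem 1.

## V. One-Bit Gating and Exact Constants

The binary symmetric example of [3] has a variant that shows the same barrier for the remainder of (1) itself, with no Lagrangian.

Let $X\in\{\pm1\}^b$ have independent coordinates with unknown means $\theta\in[-\frac12,\frac12]^b$. There are $n=2b$ experts, and expert $(j,s)$ is correct exactly when $X_j=s$. At $\theta=0$, the function $D$ is the binary symmetric distortion-rate curve. Let
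$$p_{\rm out}=\mathbb P\big(R_g\notin[0.005,\,0.69]\big)$$
be the probability that the rate is near $0$, or near or above $\ln 2$.

**Theorem 4 (One-bit gating).** *For even $n\ge C$ and $m\ge C\ln n$,*
$$\inf_{\text{algorithms}}\ \sup_\theta\Big\{\delta_m+\sqrt{2I(S;W)/m}+p_{\rm out}\Big\}\asymp\varepsilon_*.$$
*Some algorithm keeps $\mathbb E[R(W)-D(R_g)]+p_{\rm out}$ below the right side of (4) for all $\theta$.*

Appendix C contains the proof. Both ends of the curve have to be excluded. Choosing the empirically best single expert gives a remainder of at most $\sqrt{2\ln n/m}$. Always routing to a correct expert gives remainder zero.

The trade-off is also present in every fixed regular system. Let the input alphabet be finite, let $n\ge2$, and let $P_0$ have full support. Assume that $a_1,\dots,a_n$ are linearly independent and that $\pi^*$ has positive entries under $P_0$. Let $\mu_1,\dots,\mu_{n-1}$ be the nontrivial squared canonical correlations of $(X,T)$ under $P_0$ and the optimal gate. Put
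$$\tau=\sum_{i<n}\sqrt{1-\mu_i}.$$

**Theorem 5 (Exact constant).** *Let $U$ range over neighborhoods of $P_0$.*

*(a) If $\mathbb E\rho(W)$ and $I(S;W)$ tend to $0$ uniformly on $U$, then*
$$\liminf_{m\to\infty}\ \sup_{P_X\in U}\ m\cdot\mathbb E\rho(W)\cdot I(S;W)\ge\tau^2/4.$$

*(b) For every $\zeta>0$ there is a $U$ with the following property. If $\varepsilon_m\to0$ and $m\varepsilon_m\to\infty$, then for large $m$ some algorithm has $\mathbb E\rho(W)\le\varepsilon_m$ and $I(S;W)\le(1+\zeta)\tau^2/(4m\varepsilon_m)$ throughout $U$.*

*(c) As $U$ shrinks to $P_0$, the lower and upper limits in $m$ of $m^{2/3}\inf_{\text{algorithms}}\sup_U\mathcal B$ both tend to $\frac32(\lambda\tau^2)^{1/3}$.*

Appendix D contains the proof. As an example, take a uniform bit $X=Y$ and the two constant experts. The optimal gate is a binary symmetric channel with crossover probability $p=1/(1+\kappa)$, and $\tau^2/4=p(1-p)$.

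## VI. Conclusion

The routing information and the training information in (1) cannot be minimized separately. Their trade-off fixes the best exponent of that bound at $2/5$ for large banks and $2/3$ for small ones, whereas the exponents $1/2$ and $1$ are achievable. Two questions remain open: whether the factor $1/\lambda$ in Theorem 2(a) is needed, and how much more information is required when the conditional losses must also be learned.

## Appendix A: Proof of Theorem 1

**The system.** Fix integers $K,b\ge1$. Let $X=(Z,V)$, with $Z$ uniform on $[K]$. Given $Z=z$, the vector $V\in\{\pm1\}^b$ has independent coordinates with means $\theta_z\in[-\frac12,\frac12]^b$. Expert $(z,j,s)$ has loss $0$ if $Z=z$ and $V_j=s$, and loss $1$ otherwise. For instance, take $Y\equiv1$ and let each expert output the indicator of its event.

Put $B=(\kappa-1)/2$. For a law $\pi$ on the experts, define
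$$w_z=\sum_{j,s}\pi_{zjs},\qquad y_{zj}=\pi_{zj+}-\pi_{zj-},\qquad v_z=\frac{By_z}{1+Bw_z}.$$
Then $\|v_z\|_1<1$ and $\langle\pi,a(X)\rangle=(1+Bw_Z)(1+\langle v_Z,V\rangle)$. Apply Jensen's inequality to the first factor, and $\ln(1+s)\le s-s^2/4$ for $|s|<1$ to the second. With $\Phi_0=\ln(1+B/K)$, this gives
$$\Phi(\pi)\le\Phi_0+\mathbb E\langle v_Z,V\rangle-\tfrac14\mathbb E\langle v_Z,V\rangle^2.\tag{5}$$

**The prior.** Draw the $\theta_{zj}$ independently, with density proportional to $(1-4\vartheta^2)^\beta$ on $[-\frac12,\frac12]$. Define
$$\Gamma(\theta_z)=\max_{\|y\|_1\le1}\big\{\langle y,\theta_z\rangle-\|y\|_2^2\big\}\in[0,\tfrac12].$$
A maximizer $y^*$ has $0\le\langle y^*,\theta_z\rangle\le\frac12$, so
$$\mathbb E[\langle y^*,V\rangle^2\mid Z=z]\le\|y^*\|_2^2+\tfrac12\langle y^*,\theta_z\rangle.\tag{6}$$

**Lemma 1.** *For $b\ge C$ and $\varepsilon\le c$, there is a $\beta$ with $\mathbb E\Gamma\ge14\varepsilon$ and $\beta\varepsilon\ge c\,\varepsilon^{-1}\ln(1+b\varepsilon)$. In particular, $\beta\varepsilon\ge c\min\{b,1/\varepsilon\}$.*

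*Proof.* Set
$$u^2=1+\frac{\ln(1+b\varepsilon)}{32},\quad N=be^{-32u^2}=\frac{e^{-32}b}{1+b\varepsilon},\quad\sigma^2=\frac{224\,\varepsilon}{N},\quad\beta=\frac{u^2}{\sigma^2}.$$
The hypotheses ensure $N\ge8$ and $\sigma\le\frac18$. The bound on $\beta\varepsilon$ follows from $(1+\ln(1+x))\,x/(1+x)\ge\ln(1+x)$.

The normalizing constant of the prior is at most $\int e^{-4\beta\vartheta^2}d\vartheta<\beta^{-1/2}$. Also $1-4\vartheta^2\ge e^{-8\vartheta^2}$ on $[0,\frac14]$. Each coordinate therefore lies in $[\sigma,2\sigma]$ with probability at least $ue^{-32u^2}\ge N/b$. By Chebyshev's inequality, at least $\lceil N/2\rceil$ coordinates do so with probability at least $\frac12$.

On that event, let $y$ equal $\sigma/2$ on $\lceil N/2\rceil$ such coordinates and $0$ elsewhere. Then $\|y\|_1^2\le N^2\sigma^2/4=56N\varepsilon\le1$. Hence $\Gamma\ge N\sigma^2/8=28\varepsilon$ on the event. ∎

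**The fingerprint.** Given an algorithm, compute $v=v(W,\theta)$ from the law of $T$ under the learned gate and the true input law. Averaging over $\theta$, $W$ and a fresh input, put
$$A=\mathbb E\langle v_Z,V\rangle,\qquad Q=\mathbb E\langle v_Z,V\rangle^2.$$
Let $d_i^2=\int(\sqrt p-\sqrt q)^2$, where $p$ is the law of $(\theta,W,X_i)$ and $q$ is the law of $(\theta,W,X)$ with $X$ fresh. Put $J=\sum_id_i^2$.

**Lemma 2.** *Suppose that $B\le K/2$, $A-Q/4\ge\varepsilon'$ and $\beta\varepsilon'\ge1$. Then*
$$J\ge\min\Big\{\beta K\varepsilon',\ \frac{(\beta K\varepsilon')^2}{m\varepsilon'}\Big\},\qquad\sup_\theta\sum_i\sqrt{I_\theta(X_i;W)}\ge\beta\sqrt{K\varepsilon'}.$$

*Proof.* The hypothesis gives $A\ge\varepsilon'$ and $Q\le4A$. Write $\partial_{zj}$ for the derivative in $\theta_{zj}$. For smooth $F$, integration by parts gives
$$8(\beta+1)\,\mathbb E[\theta_{zj}F]=\mathbb E[(1-4\theta_{zj}^2)\,\partial_{zj}F].\tag{7}$$
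We take $F(\theta)=\mathbb E_\theta[v_{zj}(W,\theta)]$. It depends on $\theta$ through the law of $T$ and through the sample.

First hold $W$ fixed. The score of one input is $\mathbf 1\{Z=z\}(V_j-\theta_{zj})/(1-\theta_{zj}^2)$, which has modulus at most $2$. Thus $|\partial_{zj}\pi_t|\le2\,\mathbb P(T=t,Z=z)$. It follows that $\sum_j|\partial_{zj}y_{zj}|\le2/K$ and $|\partial_{zj}w_z|\le2/K$. Therefore, for every gate,
$$\sum_j|\partial_{zj}v_{zj}|\le\frac{2B}{K}(1+\|v_z\|_1)\le2.$$

Next define
$$f(W,X)=\sum_jv_{Zj}\,\frac{1-4\theta_{Zj}^2}{1-\theta_{Zj}^2}\,(V_j-\theta_{Zj}).$$
Summing (7) over $z$ and $j$ gives $8(\beta+1)KA\le2K+\sum_i\mathbb Ef(W,X_i)$. Since $\beta A\ge1$,
$$6\beta KA\le\sum_i\mathbb Ef(W,X_i).\tag{8}$$

We have $|f|\le2$. Under $q$, the function $f$ has mean zero and second moment at most $Q$. Use the identity $p-q=(\sqrt p-\sqrt q)^2+2\sqrt q(\sqrt p-\sqrt q)$ and Cauchy–Schwarz to get
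$$\mathbb Ef(W,X_i)\le2d_i^2+2d_i\sqrt Q.$$
By (8), $6\beta KA\le2J+4\sqrt{mJA}$. So either $J\ge\beta KA$ or $mJ\ge\beta^2K^2A$, which proves the first claim.

For the second claim, fix $\theta$. Given $W$, Hoeffding's lemma shows that $f(W,X)$ is sub-Gaussian with variance proxy $\|v\|^2=\sum_{z,j}v_{zj}^2$. The Donsker–Varadhan inequality then gives
$$\mathbb E_\theta f(W,X_i)\le\sqrt{2\,\mathbb E_\theta\|v\|^2\,I_\theta(X_i;W)}.$$
Insert this in (8) and use $\mathbb E\|v\|^2\le\frac43KQ\le\frac{16}3KA$. ∎

**Completing the proof.** Take $K=\lceil\kappa\rceil$ and $b=\lfloor n/(2K)\rfloor$, so that $\frac15\le B/K\le\frac12$. Fill the bank up to $n$ with duplicate experts. Merging duplicates preserves the risk and cannot increase the rate, so we may ignore them. Choose $\beta$ by Lemma 1.

With $w_z=1/K$, every $v$ with $\|v_z\|_1\le\frac16$ for all $z$ is attainable. Take $v_z=y^*/6$. Then (6) and the inequality $\ln(1+s)\ge s-s^2$ for $s\ge-\frac12$ give
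$$\mathbb E[\Phi(\pi^*)]-\Phi_0\ge\tfrac17\,\mathbb E\Gamma\ge2\varepsilon.$$
By (3) and (5), an $\varepsilon$-efficient algorithm has $A-Q/4\ge\varepsilon$. Lemma 2 applies with $\varepsilon'=\varepsilon$, and $\beta K\varepsilon\ge cH$. This proves the individual-sample claim.

Squared Hellinger distance is at most KL divergence, and the $X_i$ are independent given $\theta$. Hence
$$J\le\sum_iI(X_i;W\mid\theta)\le I(S;W\mid\theta),$$
which proves the claim for $I(S;W)$.

Finally, recall the definition of CMI. One draws $m$ pairs $\tilde S=(\tilde X_{i,0},\tilde X_{i,1})_{i\le m}$, and independent fair bits $U_i$ select the training points. Then $\mathrm{CMI}=I(W;U_1^m\mid\tilde S)$. For fixed $\theta$, independence gives
$$\mathrm{CMI}\ge\sum_iI(W,\tilde X_{i,0};U_i).$$
Averaged over $\theta$, the $i$th term is the Jensen–Shannon divergence of $p$ and $q$. It is at least $d_i^2/4$, by the Hellinger triangle inequality through $(p+q)/2$. So $\mathrm{CMI}\ge J/4$ for some $\theta$. ∎

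## Appendix B: Proof of Theorem 2

Both algorithms output a random $\Pi\in\Delta_n$ and use the gate $g^\Pi$. Let $\hat\Phi$ be the empirical version of $\Phi$, and let $r(\pi)=\Phi(\pi^*)-\Phi(\pi)$. Write
$$\bar r=\mathbb E\,r(\Pi),\qquad G=\mathbb E[\hat\Phi(\Pi)-\Phi(\Pi)],\qquad I=I(S;\Pi).$$
By (3), $\mathbb E\rho\le\bar r$. It suffices to prove $\bar r\le C\varepsilon$, since we may rescale $\varepsilon$ by a constant.

**A localized inequality.** For fixed $\pi$, let $\xi=\ln\langle\pi^*,a(X)\rangle-\ln\langle\pi,a(X)\rangle$. Then $|\xi|\le1/\lambda$, and optimality of $\pi^*$ gives $\mathbb Ee^{-\xi}\le1$. The elementary bound $\xi^2\le(2+1/\lambda)(e^{-\xi}-1+\xi)$ yields $\mathbb E\xi^2\le3r(\pi)/\lambda$.

Since $e^x\le1+x+x^2$ for $x\le1$, we get $\ln\mathbb Ee^{s(r(\pi)-\xi)}\le3s^2r(\pi)/\lambda$ for $0<s\le\lambda$. By Donsker–Varadhan,
$$smG\le I+3s^2m\bar r/\lambda,\qquad0<s\le\lambda.\tag{9}$$

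**Part (a).** Draw $\Pi$ with density proportional to $e^{\gamma\hat\Phi}$ relative to a prior $\nu$, where $\gamma=CH/\varepsilon$. We choose $\nu$ so that
$$\bar r-G=\mathbb E[\hat\Phi(\pi^*)-\hat\Phi(\Pi)]\le2\varepsilon.\tag{10}$$

*Case $n\ge\kappa/\varepsilon$.* Put $k=\lceil\kappa/\varepsilon\rceil$. Let $\nu$ be uniform on the points of $\Delta_n$ whose entries are multiples of $1/k$. The logarithm of their number is at most $k\ln(e(1+n/k))\le CH$.

Following Maurey's sampling argument, let $\pi'$ be the empirical law of $k$ draws from $\pi^*$. Fix $x$, and put $M=\langle\pi^*,a(x)\rangle$ and $u=\langle\pi',a(x)\rangle/M$. Then $\mathbb Eu=1$, $u\ge1/M$ and $\operatorname{Var}u\le\kappa/(Mk)$. Hence
$$\mathbb E[-\ln u]\le\mathbb E[1/u]-1=\mathbb E[(u-1)^2/u]\le\kappa/k.$$
Some grid point thus has $r\le\varepsilon$. The Gibbs mean of $\hat\Phi$ is within $CH/\gamma$ of its maximum over the grid, so (10) holds.

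*Case $n<\kappa/\varepsilon$.* Let $\nu$ be uniform on $\Delta_n$. Put $F=\max\hat\Phi-\hat\Phi$ and $\mathcal Z(\gamma)=\int e^{-\gamma F}d\nu$. Contract the simplex by a factor $u\le1$ towards a minimizer of the convex function $F$. This shows $\mathcal Z(\gamma/u)\ge u^{n-1}\mathcal Z(\gamma)$. Thus the Gibbs mean of $F$ is $-(\ln\mathcal Z)'(\gamma)\le(n-1)/\gamma$. Since $n\le H/\ln2$, (10) holds again.

The Gibbs law maximizes $\gamma\,\mathbb E\hat\Phi-\mathrm{KL}(\cdot\|\nu)$. Comparing it with the marginal law of $\Pi$ and averaging over $S$ gives $I\le\gamma G$.

Our assumption on $m$ ensures $m\ge24\gamma/\lambda$. Taking $s=2\gamma/m$ in (9), we obtain
$$I\le\gamma G\le\frac{12\gamma^2\bar r}{\lambda m}\le\frac{\gamma\bar r}{2}.$$
So $G\le\bar r/2$, and (10) gives $\bar r\le4\varepsilon$. Then $I\le CH^2/(\lambda m\varepsilon)$.

**Part (b).** Let $u_t(\pi,x)=a_t(x)/\langle\pi,a(x)\rangle\in(0,\kappa]$, and let $\hat u_t(\pi)$ be its sample mean. Put $j_0=\lceil8\kappa\rceil$ and $k=\lceil10\kappa/\varepsilon\rceil$. Start from the uniform law $\pi^{j_0}$. For $j=j_0+1,\dots,k$:

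1. Draw $t_j$ with probability proportional to $\exp(\gamma_j\hat u_t(\pi^{j-1}))$, where $\gamma_j=j\ln n/\kappa$.
2. Let $\pi^j$ be $(1-4/j)\pi^{j-1}$ plus a point mass of weight $4/j$ at $t_j$.

Output $\Pi=\pi^k$. Each step takes $O(mn)$ operations.

*Optimization.* Define
$$E_j=\mathbb E[\max\hat\Phi-\hat\Phi(\pi^j)],\qquad q_j=\mathbb E\,\hat u_{t_j}(\pi^{j-1})-1+\kappa/j.$$
Concavity gives $\max\hat\Phi-\hat\Phi(\pi)\le\max_t\hat u_t(\pi)-1$. The random selection loses at most $\ln n/\gamma_j=\kappa/j$ in mean. Hence $q_j\ge E_{j-1}\ge0$.

With $\eta=4/j\le1/(2\kappa)$ and $0<u\le\kappa$,
$$\ln(1+\eta(u-1))\ge\eta(u-1)-\eta^2(\kappa u+1)\ge\eta(1-\eta\kappa)(u-1)-2\kappa\eta^2.$$
Averaging gives
$$E_{j-1}-E_j\ge\frac{2q_j}{j}-\frac{36\kappa}{j^2}.\tag{11}$$
Consequently $j(j-1)E_j\le(j-1)(j-2)E_{j-1}+36\kappa$. Since $E_{j_0}\le1/\lambda\le1/\varepsilon$, we get $j^2E_j\le C\kappa k$ for all $j_0\le j\le k$. In particular $E_k\le C\varepsilon$. Multiplying (11) by $j^3$ and summing by parts also gives $\sum_jj^2q_j\le Ck^3$.

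*Information.* We use the leave-one-out method of [18]. Let $P_S$ be the law of the sequence $(t_j)$. Let $P_S^{-i}$ be its law when the $i$th summand is deleted from every $\hat u_t$. Independence of the sample gives
$$I\le\sum_iI\big(X_i;(t_j)\mid X_{-i}\big)\le\sum_i\mathbb E\,\mathrm{KL}(P_S\|P_S^{-i}).$$
At step $j$, the deletion tilts the selection law by $e^{-\omega}$, where $\omega=\gamma_ju_t(\pi^{j-1},X_i)/m\ge0$. That step contributes $\mathbb E\omega+\ln\mathbb Ee^{-\omega}\le\mathbb E\omega^2/2$ to the divergence. Using $u_t^2\le\kappa u_t$,
$$I\le\frac{\kappa}{2m}\sum_j\gamma_j^2(1+q_j)\le\frac{Ck^3\ln^2n}{\kappa m}\le\frac{CH^2}{m\varepsilon}.$$
The last step uses $H\ge\kappa\ln n/(2\varepsilon)$.

Finally, $\bar r-G\le E_k$. So (9) with $s=\lambda/6$ gives $\bar r\le2E_k+12I/(\lambda m)\le C\varepsilon$. ∎

## Appendix C: Proofs of Theorems 3 and 4

**Theorem 3.** Write $I=I(S;W)$. Since $R(W)\ge D(R_g)$, the Xu–Raginsky inequality $|\mathbb ER-\mathbb ER_S|\le\sqrt{2I/m}$ gives
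$$\max\big\{\lambda\mathbb E\rho,\sqrt{2I/m}\big\}\le\mathcal B\le\lambda\mathbb E\rho+2\sqrt{2I/m}.$$
In both ranges of $n$, substitution shows that $H(\varepsilon_*)\asymp m\varepsilon_*^{3/2}$. The hypotheses make $\varepsilon_*$ as small as needed. Hence Theorems 1 and 2(a) both apply at $\varepsilon=\varepsilon_*$, and both bounds on $I$ have order $m\varepsilon_*^2$.

Theorem 2(a) now gives $\mathcal B^*\le C\varepsilon_*$. Conversely, take the system of Theorem 1. An algorithm that is not $\varepsilon_*$-efficient has $\mathcal B\ge\lambda\varepsilon_*$ for some $P_X$. One that is has $\sqrt{2I/m}\ge c\varepsilon_*$ for some $P_X$.

Bound (4) follows from Theorem 2(a) and $H\le\min\{n,(\kappa/\varepsilon)\ln(1+n)\}$. ∎

**Theorem 4, upper bounds.** The system is that of Appendix A with $K=1$. Take $\lambda=\frac14$. The uniform $\pi$ gives
$$\mathcal L^*/\lambda\le\ln2-\ln(1+e^{-4})<0.676.$$
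Every expert has risk at least $\frac14$. By Pinsker's inequality, a gate with $R_g<0.005$ therefore has risk at least $0.2$. So every gate with rate outside $[0.005,0.69]$ has $\rho\ge0.01$, and $p_{\rm out}\le100\,\mathbb E\rho$. Also $R(W)-D(R_g)\le\lambda\rho(W)$. Both upper bounds follow from Theorem 3.

**Theorem 4, lower bound.** Let
$$\varphi(\eta)=\tfrac{1+\eta}2\ln(1+\eta)+\tfrac{1-\eta}2\ln(1-\eta).$$
The rates in $[0.005,0.69]$ are the values of $\varphi$ on an interval $[\eta_0,\eta_1]\subset(0,1)$, with $\eta_0<\frac13$.

Take a gate with $R_g=\varphi(\eta)$ in this range, and let $y$ be the difference vector of $\pi^g$. Apply (3) and (5) with $1/\lambda_\eta=\ln\frac{1+\eta}{1-\eta}$, for which $v=\eta y$. This gives
$$R(W)\ge\frac{1-\eta}2-\lambda_\eta\eta\Big[\langle y,\theta\rangle-\frac\eta4\mathbb E\langle y,V\rangle^2\Big].\tag{12}$$

To bound $D(R_g)$, put $\alpha=\eta_0/2$ and take a law $\pi$ with difference vector $\alpha y^*$. For $\eta'\ge\eta_0$, route to a correct expert with probability $(1+\eta')/2$ and to an incorrect one otherwise. Within either set, choose in proportion to $\pi$. This gate has risk $(1-\eta')/2$. With $s=\alpha\langle y^*,V\rangle$, its rate is at most
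$$\mathbb E\,\mathrm{KL}(g(X)\|\pi)\le\varphi(\eta')-\eta'\,\mathbb Es+\mathbb Es^2\le\varphi(\eta')-\alpha^2\Gamma(\theta),$$
where the last step uses (6). Since $\varphi$ is Lipschitz on $[0,(1+\eta_1)/2]$, the choice $\eta'=\eta+c\,\Gamma(\theta)$ keeps the rate at most $\varphi(\eta)$. Hence
$$D(R_g)\le\frac{1-\eta}2-c\,\Gamma(\theta).\tag{13}$$

Now define $A$ and $Q$ using the fixed scaling $v=\eta_0y$, which corresponds to $B=\eta_0/(1-\eta_0)\le\frac12$. The factor $\lambda_\eta\eta$ lies between two positive constants. Combine (12) and (13) when the rate is in range, and use boundedness otherwise. Averaging over the prior gives
$$A-Q/4\ge c\,\mathbb E\Gamma-C\big(\mathbb E[R(W)-D(R_g)]+\mathbb E\,p_{\rm out}\big).$$

Use the prior of Lemma 1 with $\varepsilon=\varepsilon_*$. If the parenthesis exceeds $c'\varepsilon_*$ for a small constant $c'$, then (1) proves the claim. Otherwise $A-Q/4\ge c\varepsilon_*$. For large $n$ and small $\varepsilon_*$, Lemma 2 then applies with $\varepsilon'=c\varepsilon_*$. Since $\beta\varepsilon_*\ge cm\varepsilon_*^{3/2}$, it gives $I(S;W)\ge cm\varepsilon_*^2$ for some $\theta$. ∎

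## Appendix D: Proof of Theorem 5

The converse is a van Trees argument; see [19] for the link between Fisher information and mutual information. Constants here may depend on the system, on $P_0$ and on $\zeta$. Those in $O(\zeta)$ do not depend on $\zeta$.

**Local geometry.** Let $g_0=g^{\pi^*}$, and use the joint law of $(X,T)$ under $P_0$ and $g_0$. Write a gate as $g_0(1+\phi)$, with $\mathbb E[\phi\mid X]=0$. By (2),
$$\rho(g)=\mathbb E\,\mathrm{KL}(g(X)\|g_0(X))-\mathrm{KL}(\pi^g\|\pi^*).$$
Its Hessian at $g_0$ is the quadratic form $\mathsf q(\phi)=\mathbb E\operatorname{Var}(\phi\mid T)$. If $\mathsf q(\phi)=0$, then $\phi=\psi(T)$ with $\sum_t\pi_t^*\psi(t)a_t=0$, so $\phi=0$. Thus $\mathsf q$ is positive definite.

Choose centered orthonormal canonical variables $e_i(X)$ and $\psi_i(T)$, for $i<n$, with
$$\mathbb E[\psi_i\mid X]=\sqrt{\mu_i}\,e_i,\qquad\mathbb E[e_i\mid T]=\sqrt{\mu_i}\,\psi_i.$$
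Linear independence gives $\mu_i>0$, and positivity of $g_0$ gives $\mu_i<1$. Extend $(e_i)$ to an orthonormal basis of the centered functions of $X$. Parametrize input laws by $P_\theta=P_0(1+\langle\theta,e\rangle)$.

Apply the implicit function theorem to the optimality equations $\mathbb E_\theta[a_t/\langle\pi,a\rangle]=1$. It gives a smooth optimal gate $g_\theta$ near $\theta=0$. Differentiating these equations shows that $\phi_i=\partial_ig_\theta/g_0$ at $\theta=0$ equals $\psi_i/\sqrt{\mu_i}-e_i$ for $i<n$, and vanishes for $i\ge n$. Consequently
$$\mathsf q(\phi_i,\phi_j)=(1-\mu_i)\,\mathbf 1\{i=j\},\qquad i,j<n.\tag{14}$$

Fix a small $\zeta$. There is a ball $\mathcal N$ around $g_0$ such that, for small $\theta$ and $g\in\mathcal N$, the quantity $2\rho_\theta(g)$ is within a factor $1\pm\zeta$ of $\mathsf q((g-g_\theta)/g_0)$. By convexity in $g$, the redundancy is bounded away from zero outside $\mathcal N$.

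**Part (a).** For $i<n$, let $F_i(g)=\mathsf q(g/g_0-1,\phi_i)/\sqrt{1-\mu_i}$ on $\mathcal N$, and $F_i=0$ elsewhere. By (14) and Bessel's inequality, all sufficiently small $\theta$ and all gates satisfy
$$\|F(g)-F(g_\theta)\|^2\le(2+O(\zeta))\rho_\theta(g),\qquad\sum_{i<n}\partial_iF_i(g_\theta)\ge(1-\zeta)\tau.$$

Put a smooth prior $\nu$ of finite Fisher information on the first $n-1$ coordinates. Take its support compact and small enough that these bounds hold and $P_\theta\in U$. Integration by parts gives
$$\mathbb E\sum_{i<n}\partial_iF_i(g_\theta)=\mathbb E\langle F(W)-F(g_\theta),\nabla\ln\nu\rangle+\sum_{j=1}^m\mathbb Ef_\theta(W,X_j),$$
where $f_\theta(W,x)=\langle F(W)-F(g_\theta),\nabla\ln P_\theta(x)\rangle$. The first term on the right is $O(\sqrt{\mathbb E\rho})=o(1)$.

With a fresh input, $f_\theta$ is bounded and centered, and its variance is $\sigma_\theta^2\le(2+O(\zeta))\mathbb E_\theta\rho$. Bernstein's moment bound and Donsker–Varadhan give
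$$\mathbb E_\theta f_\theta(W,X_j)\le\sqrt{2\sigma_\theta^2I_\theta(X_j;W)}+CI_\theta(X_j;W).$$
Summing over $j$,
$$(1-O(\zeta))\,\tau\le\sup_\theta\sqrt{4m\,\mathbb E_\theta\rho\;I_\theta(S;W)}+o(1).$$
Let $m\to\infty$ and then $\zeta\to0$.

**Part (b).** Put $w_i=\sqrt{1-\mu_i}$ for $i<n$, and $w_i=\zeta$ otherwise. By (14), for $\theta$ and $\theta'$ in a small ball around $0$,
$$\rho_\theta(g_{\theta'})\le\tfrac{1+O(\zeta)}2\sum_iw_i^2(\theta_i'-\theta_i)^2.$$
Let $U$ correspond to the concentric ball of half the radius.

Let $\theta_i'$ be the sample mean of $e_i(X)$ plus independent Gaussian noise of variance $2\varepsilon_m/(\tau w_i)$. Output $g_{\theta'}$ if $\theta'$ lies in the larger ball, and $g_0$ otherwise. By a fourth-moment bound, the second case has probability $o(\varepsilon_m)$.

The sample means are unbiased, with variance at most $(1+\zeta)/m=o(\varepsilon_m)$. Hence $\mathbb E\rho\le(1+O(\zeta))\varepsilon_m$ for large $m$. The Gaussian channel bound gives
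$$I(S;W)\le\sum_i\frac{(1+\zeta)\tau w_i}{4m\varepsilon_m}=(1+O(\zeta))\frac{\tau^2}{4m\varepsilon_m}.$$
Rescaling $\zeta$ and $\varepsilon_m$ proves (b).

**Part (c).** Near $P_0$, every gate satisfies $\rho_\theta(g)\ge c\|g-g_\theta\|^2$. The per-sample losses of $W$ and $g_\theta$ therefore differ by at most $C\sqrt{\rho(W)}$. Hoeffding's lemma and Donsker–Varadhan give
$$|\mathbb ER(W)-\mathbb ER_S(W)|\le C\sqrt{\mathbb E\rho\;I(S;W)/m}.$$
It follows that
$$\mathcal B=\lambda\,\mathbb E\rho+\big(1+O(\sqrt{\mathbb E\rho})\big)\sqrt{2I(S;W)/m}.$$
Algorithms with $\sup_U\mathcal B=O(m^{-2/3})$ satisfy the hypotheses of (a). By (a) and (b), the optimum is therefore asymptotically
$$\min_{\varepsilon>0}\Big\{\lambda\varepsilon+\frac{\tau}{m\sqrt{2\varepsilon}}\Big\}=\frac32\Big(\frac{\lambda\tau^2}{m^2}\Big)^{1/3}.\qquad∎$$
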